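# Heterogeneity in Place of Transitions: Minimax-Optimal Federated Reinforcement Learning from Visit Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous behavior policies are known to help federated reinforcement learning (RL) by covering complementary parts of the state-action space. A single well-chosen policy offers the same benefit. We show that heterogeneity is also a resource in its own right.

Suppose that $K$ agents follow unknown policies in one discounted Markov decision process (MDP) and keep only their visit counts and rewards. Suppose also that a class $\mathcal F$ represents the action gaps of every policy. Then, after a burn-in, an $\varepsilon$-optimal policy can be learned from $\widetilde O\big(\log|\mathcal F|/(K\lambda_{\sf het}(1-\gamma)^2\varepsilon^2)\big)$ episodes per agent. Here $\gamma$ is the discount factor, and $\lambda_{\sf het}$ measures how much the visit statistics vary across agents. The learner needs no transitions, no model of state values and no Bellman completeness. For linear classes, a polynomial-time federated algorithm attains the rate.

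The rate is minimax optimal even among learners that see full trajectories. If the agents are identical, or their data are pooled without labels, no guarantee independent of the number of states is possible, even with near-perfect coverage.

**Keywords:** federated RL, heterogeneity, function approximation, linear speedup, minimax optimality

## 1 Introduction

In federated RL, several agents interact with copies of one environment, and a server combines their summaries into a policy. The agents seldom behave alike. The usual goal is to tolerate their differences and match a learner that holds the pooled data. This paper shows that the differences carry information that pooling destroys.

### 1.1 The blessing of heterogeneity: prior art and limitations

Write $H=1/(1-\gamma)$. Woo, Joshi and Chi (2023) proved that $K$ agents learn the optimal Q-function of a tabular MDP from $\widetilde O(H^5/(K\mu_{\sf avg}\varepsilon^2))$ steps each. Here $\mu_{\sf avg}$ is the smallest entry of the agents' average occupancy distribution, so no agent needs full coverage. They called this the blessing of heterogeneity, and listed function approximation as an open direction. Two questions remain.

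- *Heterogeneity or coverage?* An average of occupancy distributions is itself the occupancy distribution of one policy. Every value of $\mu_{\sf avg}$ is therefore also attained by identical agents. *Does heterogeneity allow guarantees that coverage alone does not?*
- *Large state spaces.* Realizability and coverage do not suffice when the data are individual transitions (Wang et al., 2021; Foster et al., 2022). The known remedies add assumptions such as Bellman completeness, or use whole trajectories. *Can heterogeneity take their place?*

| reference | what is realizable | data | condition | steps per agent |
|---|---|---|---|---|
| Woo et al. (2023) | tabular | trajectories | $\mu_{\sf avg}>0$ | $\frac{H^5}{K\mu_{\sf avg}\varepsilon^2}$ |
| Wang et al. (2021) | linear $Q^\pi$ | transitions | feature coverage | exponential lower bound |
| Tkachuk et al. (2024); Zheng (2026) | linear $Q^\pi$ | trajectories | bounded occupancy ratios | polynomial |
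| Theorem 1 | general action gaps | visit counts | $\lambda_{\sf het}>0$ | $\frac{H^3\log\lvert\mathcal F\rvert}{K\lambda_{\sf het}\varepsilon^2}$ |
| Theorem 2 | linear action gaps | visit counts | $\lambda_{\sf het}>0$ | $\frac{dH^3}{K\lambda_{\sf het}\varepsilon^2}$ |
| Theorem 3 | linear action gaps | trajectories | $\lambda_{\sf het}>0$ | matching lower bound |

Table 1: Sample complexities, without logarithmic factors and burn-in costs. Here $d$ is the feature dimension, and an episode has $H$ steps on average.

### 1.2 Summary of our contributions

- *Learning without transitions.* For general function classes, we learn a near-optimal policy from visit counts with linear speedup in $K$ (Theorem 1). The server compares the agents using weights that sum to zero.
- *An efficient algorithm.* For linear classes, $\widetilde O(H^2)$ rounds with $d+1$ numbers per upload suffice (Theorem 2). Almost any $d+1$ log-linear perturbations of a covering policy have $\lambda_{\sf het}>0$ (Proposition 1).
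- *Necessity of heterogeneity.* Full trajectories and perfect coverage do not improve the worst-case rate (Theorem 3). For tabular MDPs with positive transition probabilities, independent snapshots suffice for all rewards and nearby kernels exactly when $\lambda_{\sf het}>0$ (Theorems 2 and 4).

### 1.3 Related work

**Federated RL.** Khodadadian et al. (2022) established linear speedup under Markovian sampling. Later work treats offline coverage (Woo et al., 2024) and communication cost (Salgia and Chi, 2024). These methods all use transitions.

**Learning without completeness.** Weisz et al. (2023) observed that the obstruction to completeness under linear $Q^\pi$ comes from states where actions barely matter. Tkachuk et al. (2024) skip such states along trajectories, and Zheng (2026) gives a polynomial-time algorithm for trajectory data. Our margin is motivated by their observation, although we have no trajectories to skip along. We also draw on the following ideas:

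- deferring to a default policy (Jacq et al., 2022);
- the value function polytope (Dadashi et al., 2019);
- policy iteration as Newton's method (Puterman and Brumelle, 1979);
- testing average Bellman errors (Jiang et al., 2017).

**Learning from variation.** Modeling only action gaps goes back to Murphy (2003) and Robins (2004). In a one-step problem, our estimator is the split-sample instrumental variable estimator (Angrist and Krueger, 1995), with agent identity as the instrument. Liao et al. (2024) use instruments to estimate transition models. Schur (2026) uses demonstrator diversity to recover hidden actions from observed transitions. Lee et al. (1970) estimate Markov chains from aggregate counts. Our contribution is optimal sequential control from such variation, with no model of transitions or state values.

**Notation.** The norm $\|\cdot\|$ is the supremum norm, and $C,c>0$ are universal constants. For a function $F$ of state-action pairs, $F(s,\pi)=\sum_a\pi(a|s)F(s,a)$, and $\mu(F)$ is its integral against $\mu$. Functions of states are also viewed as functions of pairs.

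## 2 Model and background

**Markov decision process.** The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, kernel $P$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. Policies are stationary and may be randomized. We write $Q^\pi=r+\gamma PV^\pi$ and $P_\pi V=(PV)(\cdot,\pi)$. A policy is $\varepsilon$-optimal if $\|V^\star-V^\pi\|\le\varepsilon$.

**Action gaps.** Fix a known reference policy $\pi_0$, such as the uniform one. The gap function of $\pi$ is $B^\pi=Q^\pi-Q^\pi(\cdot,\pi_0)$, and $B^\star$ is that of an optimal policy. The learner has a class $\mathcal F$ of functions satisfying $f(\cdot,\pi_0)=0$.

**Assumption 1 (Gap realizability).** For every policy $\pi$, some $f\in\mathcal F$ has $\|f-B^\pi\|\le\eta$.

This covers tabular MDPs, linear MDPs and MDPs with linear $Q^\pi$. It also allows $Q^\pi$ to contain an arbitrary function of the state.

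**Sampling.** Agent $k$ follows an unknown policy $\pi^k$. Each episode starts from an unknown distribution $\rho$, common to all agents, and ends after each step with probability $1-\gamma$. The occupancy distribution is
$$\mu^k(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^{\pi^k}(s_t=s,a_t=a).$$
Telescoping gives, for every state function $V$,
$$\mu^k(V-\gamma PV)=(1-\gamma)\rho(V).\tag{1}$$

Each agent independently collects an even number $N$ of independent *blocks*. Our upper bounds allow either of two kinds.

- An *episode*: the block measure $\nu$ puts mass $1-\gamma$ on each visit.
- A batch of $\lceil H\rceil$ independent *snapshots* from $\mu^k$: here $\nu$ is their empirical distribution.

In both cases $\mathbb E\nu=\mu^k$. Let $\tilde\mu^k$ and $\hat\mu^k$ be the averages of $\nu$ over the first and second halves of the blocks. These two tables of rescaled counts, with the observed rewards, are all that we use.

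**Key parameter.** Let $\mathcal H=\{(f-f')/\|f-f'\|: f,f'\in\mathcal F,\ f\ne f'\}$, and define
$$\mu_{\sf avg}=\inf_{h\in\mathcal H}\frac1K\sum_k\mu^k(h^2),\qquad \lambda_{\sf het}=\inf_{h\in\mathcal H}\operatorname{Var}_k\big(\mu^k(h)\big),$$
where the variance is over a uniformly random agent. Taken over all functions, the first formula gives the coverage parameter of Woo et al. (2023). The second keeps only the variation between agents. Thus $\lambda_{\sf het}\le\mu_{\sf avg}\le1$, and $\lambda_{\sf het}=0$ for identical agents.

## 3 General function classes: algorithm and theory

### 3.1 Problem setting

Let $\mathcal F$ be finite and bounded by $2H$. An infinite class can be replaced by a net, whose radius is absorbed into $\eta$.

Our starting point is the function
$$F^\star:=r+\max_aB^\star(\cdot,a)-B^\star=V^\star-\gamma PV^\star .$$
By (1), $\mu^k(F^\star)$ does not depend on $k$: reward plus regret is the same for every agent. This is the performance difference lemma (Kakade and Langford, 2002).

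It suggests finding $f$ that makes $\mu^k(r+\max_af-f)$ constant in $k$. However, $\lambda_{\sf het}$ says nothing about the function $\max_af$, so it does not exclude false solutions. We avoid them by following a path of solutions along which a margin slowly shrinks.

### 3.2 Algorithm description

Let $\ell=\log(e|\mathcal A|)$. Let $\chi(x)$ equal $0$ for $x\le0$, $x^2/2$ on $[0,1]$, and $x-1/2$ for $x\ge1$. For $u\in\mathbb R^{\mathcal A}$, define a smooth maximum with margin $\tau$:
$$m_\tau(u)=\tau\,\chi\Big(\frac1\ell\log\Big(\frac1{|\mathcal A|}\sum_ae^{\ell u_a/\tau}\Big)-1\Big),\qquad (M_\tau f)(s)=m_\tau(f(s,\cdot)).$$
The margins are
$$\tau_t=2H(1-\alpha)^t,\qquad \alpha=\frac1{200\ell H^2}.$$
Let $R$ be the first $t$ with $\tau_t\le\varepsilon/(7H)$, so that $R=O(\ell H^2\log(eH/\varepsilon))$. For a scalar or vector function $h$, the *contrast weights* are
$$z_k(h)=\tilde\mu^k(h)-\frac1K\sum_j\tilde\mu^j(h).$$

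**Algorithm 1 (FedContrast).**

1. Say that $f\in\mathcal F$ *passes at margin $\tau$* if, for every $h\in\mathcal H$,
$$\Big|\sum_kz_k(h)\,\hat\mu^k(r+M_\tau f-f)\Big|\le\frac{\tau}{20}\Big|\sum_kz_k(h)\,\hat\mu^k(h)\Big|.$$
2. Find any path $f_0,\dots,f_R\in\mathcal F$ such that each $f_t$ passes at $\tau_t$ and $\|f_{t+1}-f_t\|\le\tau_t/(20H)$.
3. Return the greedy policy of $f_R$, or an arbitrary policy if there is no such path.

### 3.3 Performance guarantee

Throughout the upper bounds, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and
$$\eta\le c\sqrt{\lambda_{\sf het}}\,\varepsilon/H^3.\tag{2}$$

**Theorem 1.** Suppose that Assumption 1 and (2) hold, and that
$$N\ge\frac{C}{\lambda_{\sf het}}\Big(\frac{H^2}{K\varepsilon^2}+1\Big)\log\frac{eKH\ell|\mathcal F|}{\varepsilon\delta}.$$
Then, with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy and $\|f_R-B^\star\|\le\varepsilon$.

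**Linear speedup.** The cost per agent falls as $1/K$ up to $K=H^2/\varepsilon^2$. It does not depend on $|\mathcal S|$, and the guarantee holds at every state, including states that no agent can reach.

**Unrecorded information.** The algorithm sees a state only through the values $f(s,\cdot)$. The state may therefore have unrecorded components that affect rewards, transitions and the agents' actions, provided that Assumption 1 holds.

## 4 Linear function classes: algorithm and theory

### 4.1 Problem setting

Algorithm 1 searches over $\mathcal F$. For an efficient version, let $\mathcal F=\{\psi^\top\theta:\theta\in\mathbb R^d\}$, where the $d$ features are linearly independent and $\psi(\cdot,\pi_0)=0$. Tabular MDPs correspond to $d=|\mathcal S|(|\mathcal A|-1)$.

### 4.2 Algorithm description

**Algorithm 2 (FedContrast-Lin).** Write $f_t=\psi^\top\theta_t$.

1. *Initialization.* Each agent uploads $\tilde\mu^k(\psi)$, $\hat\mu^k(\psi)$ and $\hat\mu^k(r)$. The server sets $z_k=z_k(\psi)$ and solves $\sum_kz_k\hat\mu^k(r-f_0)=0$.
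2. For $t=0,\dots,R-1$, the server broadcasts $\theta_t$. For any function $F$, put $(p_tF)(s)=\nabla m_{\tau_t}(f_t(s,\cdot))^\top F(s,\cdot)$.
   - *Local summaries.* Agent $k$ uploads $X_k=\hat\mu^k(\psi-p_t\psi)$ and $Y_k=\hat\mu^k(r+M_{\tau_t}f_t-p_tf_t)$.
   - *Contrast averaging.* The server sets $\theta_{t+1}=\big(\sum_kz_kX_k^\top\big)^{-1}\sum_kz_kY_k$.
3. Return the greedy policy of $f_R$.

### 4.3 Performance guarantee

Let $d_0=\min\{d,\log(|\mathcal S||\mathcal A|)\}$ and $L=\log\big(eKH\ell/(\lambda_{\sf het}\varepsilon\delta)\big)$.

**Theorem 2.** Suppose that Assumption 1 and (2) hold, and that
$$N\ge\frac{CL}{\lambda_{\sf het}}\Big(\frac{H^2}{K}\Big(\frac{d_0}{\varepsilon^2}+d\Big)+1\Big).$$
Then, with probability at least $1-\delta$, every linear system in Algorithm 2 is nonsingular, the output is $\varepsilon$-optimal, and $\|f_R-B^\star\|\le\varepsilon$.

**Communication and computation.** After initialization there are $R$ rounds, each with $d+1$ numbers per upload. The number of rounds does not depend on $K$, $d$ or $\lambda_{\sf het}$. A round costs one pass over the local counts and one $d\times d$ linear solve.

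**How much heterogeneity is needed?** The condition $\lambda_{\sf het}>0$ says that the vectors $\mu^k(\psi)$ affinely span $\mathbb R^d$. This requires $d+1$ distinct policies. Given coverage, that many typically suffice.

**Proposition 1.**

(a) Let $\pi_{\sf b}$ be any policy with full support whose occupancy distribution satisfies $\mu^{\pi_{\sf b}}(\psi\psi^\top)\succ0$. Let $\pi^k\propto\pi_{\sf b}\exp(\psi^\top w_k)$ and $K\ge d+1$. Then $\lambda_{\sf het}>0$ for Lebesgue-almost every $(w_1,\dots,w_K)$.

(b) Suppose that $\|\psi\|_2\le1$ and $\mu^{\pi_0}(\psi\psi^\top)\succeq\mu I$. Split the agents equally among the $2d$ policies $\pi_0(1\pm\sigma\psi_j)$, where $0<\sigma\le\mu/(H\sqrt d)$. Then $\lambda_{\sf het}\ge\sigma^2\mu^2/(4d)$.

## 5 The necessity of heterogeneity

In the next theorem the learner sees whole episodes in order, with unlimited communication. It does not know the behavior policies. It *succeeds* on a family of instances if, on each one, it returns an $\varepsilon$-optimal policy with probability at least $3/4$. Note that $\mu_{\sf avg}\le1/d$ for every $d$-dimensional linear class.

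**Theorem 3.** Let $K$ be a multiple of $2d$, $0<\lambda\le1/(128d)$ and $0<\varepsilon\le H/240$. Consider instances that satisfy Assumption 1 with $\eta=0$ for a $d$-dimensional linear class, and have $\mu_{\sf avg}\ge1/(2d)$.

(a) Success on all such instances with $\lambda_{\sf het}\ge\lambda$ requires $N\ge c\,dH^2/(K\lambda\varepsilon^2)$.

(b) For all large $|\mathcal S|$, success requires more than $\sqrt{|\mathcal S|}/10$ episodes in total in each of these cases:

- (i) all agents follow the same policy;
- (ii) $\lambda_{\sf het}\ge\lambda$, but each episode comes from a uniformly random agent whose index is withheld.

Part (a) matches Theorem 2 up to logarithmic factors and the burn-in. Its instances use only $2^d$ gap functions, so it also matches Theorem 1. Part (b) shows that a centralized learner with all the unlabeled trajectories can be arbitrarily worse than a federated learner with only counts.

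For snapshots, heterogeneity is necessary for every population, even in tabular MDPs with known rewards and known behavior policies.

**Theorem 4.** Let $\mathcal F$ be the tabular class, let $|\mathcal S|\ge2$, and let all entries of $P$ be positive. Take any behavior policies with $\lambda_{\sf het}=0$. Then there are a reward function, an $\varepsilon>0$ and two kernels arbitrarily close to $P$ that give the same $\mu^1,\dots,\mu^K$ but have no common $\varepsilon$-optimal policy.

With Proposition 1(a), this gives a sharp threshold. In such MDPs, learning from snapshots needs $|\mathcal S|(|\mathcal A|-1)+1$ distinct policies, and almost any choice of that many works.

## 6 Analysis

### 6.1 Basic facts

Write $\lambda=\lambda_{\sf het}$, $\tau_{\min}=\varepsilon/(8H)$ and $c_0=1/400$. All margins lie in $[\tau_{\min},2H]$. The constant in (2) is chosen so that
$$4\eta/\sqrt\lambda\le c_0\tau_{\min}/(36H^2).\tag{3}$$
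Appendix A.1 verifies three properties of $m_\tau$.

- **(M1)** $(\max_au_a-\frac52\tau)_+\le m_\tau(u)\le(\max_au_a-\tau)_+$.
- **(M2)** The gradient $\nabla m_\tau(u)$ is nonnegative, sums to at most one, and vanishes if $\max_au_a\le\tau$. It is $(2\ell/\tau)$-Lipschitz from the supremum norm to the $1$-norm.
- **(M3)** $|m_\tau(u)-m_{\tau'}(u)|\le\frac52|\tau-\tau'|$.

For a state function $g$, let $V_g$ be the value of $\pi_0$ under the reward $r+g$. Put $Q_g=r+\gamma PV_g$ and $B_g=Q_g-Q_g(\cdot,\pi_0)$. Then $\max_aB_g\ge0$, and
$$V_g=g+Q_g(\cdot,\pi_0),\qquad r+g-B_g=V_g-\gamma PV_g.\tag{4}$$
The map $g\mapsto B_g$ is affine. Specifically, $B_{g+v}=B_g+\mathcal Gv$, where
$$\mathcal Gv=\gamma(P-P_{\pi_0})(I-\gamma P_{\pi_0})^{-1}v,\qquad\|\mathcal Gv\|\le2H\|v\|.\tag{5}$$

Call $g$ *admissible* if $0\le g\le\max_aB_g$ at every state. The next lemma is the only use of Assumption 1.

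**Lemma 1.** If $g$ is admissible, then $B_g$ is within $\eta$ of $\mathcal F$.

*Proof.* By (4), $V_g(s)$ lies between $Q_g(s,\pi_0)$ and $\max_aQ_g(s,a)$. Some statewise mixture $\pi$ of $\pi_0$ and a greedy policy therefore satisfies $V_g=Q_g(\cdot,\pi)$. This is the Bellman equation of $\pi$, so $B_g=B^\pi$. ∎

**Lemma 2.** Suppose that $\|g-M_\tau f\|\le\tau/50$ and $\|f-B_g\|\le\tau/3$. Then
$$\|r+g-f-F^\star\|\le7H\tau,\qquad\|f-B^\star\|\le7H\tau,$$
and the greedy policy $\hat\pi$ of $f$ is $7H\tau$-optimal.

*Proof.* By (4) and (M1),
$$|V_g-\max_aQ_g|=|g-\max_aB_g|\le\big(\tfrac1{50}+\tfrac52+\tfrac13\big)\tau\le3\tau.$$
Hence $\|V_g-V^\star\|\le3H\tau$. Both displayed bounds follow, since each quantity is at most $2\|V_g-V^\star\|+\|f-B_g\|$. Also $|V_g-Q_g(\cdot,\hat\pi)|\le3\tau+2\tau/3$, so $\|V_g-V^{\hat\pi}\|\le4H\tau$. ∎

Next we describe contrast averaging. Let $\psi$ be a feature map with $\|\psi\|_2\le1$. Suppose that the vectors $x_k=\mu^k(\psi)$ have covariance $\lambda'I$ across agents, with $\lambda'\ge\lambda$. With $z_k=z_k(\psi)$, define
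$$\mathcal LF=\Big(\sum_kz_kx_k^\top\Big)^{-1}\sum_kz_k\,\mu^k(F).$$
Define $\hat{\mathcal L}F$ by replacing $\mu^k(F)$ with $\hat\mu^k(F)$. The following lemma is proved in Appendix A.2.

**Lemma 3.**

(a) If $u\ge1$ and $N\ge Cu/\lambda$, then with probability at least $1-2Ke^{-u}$ the inverse exists and, for all $\theta$, $V$ and $F$,
$$\mathcal L(\psi^\top\theta)=\theta,\qquad\mathcal L(V-\gamma PV)=0,\qquad\|\mathcal LF\|_2\le3\|F\|/\sqrt\lambda.$$

(b) Condition on the first halves of the data, in the event of (a). Fix $F$, a vector $v$ with $\|v\|_2\le1$, and $1\le u\le KN\lambda$. With probability at least $1-2e^{-u}$,
$$|v^\top(\hat{\mathcal L}-\mathcal L)F|\le Cb\sqrt{u/(KN\lambda)},$$
where $b=\|F\|$. For $F=F^\star$ one may take $b=2$.

The last statement gives the optimal dependence on the horizon, since $\|F^\star\|$ can be of order $H$.

### 6.2 Proof of Theorem 1

**Step 1: the good event.** Apply Lemma 3 to each scalar feature $h\in\mathcal H$, writing $\mathcal L_h$ and $\hat{\mathcal L}_h$. A union bound shows that, with probability at least $1-\delta$, part (a) holds for all $h$ and
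$$|(\hat{\mathcal L}_h-\mathcal L_h)F^\star|\le c_0\tau_{\min},\qquad|(\hat{\mathcal L}_h-\mathcal L_h)G|\le c_0\|G\|/H.$$
Here $G$ ranges over $h$ and all $F-F^\star$ with $F=r+M_{\tau_t}f-f$, $f\in\mathcal F$ and $t\le R$. Consequently $\hat{\mathcal L}_hh\in[1/2,2]$, and
$$\|F-F^\star\|\le7H\tau_t\quad\Longrightarrow\quad|\hat{\mathcal L}_hF-\mathcal L_hF|\le8c_0\tau_t.\tag{6}$$
The test in Algorithm 1 reads $|\hat{\mathcal L}_hF|\le(\tau_t/20)\hat{\mathcal L}_hh$.

**Step 2: a path exists.** Consider the map
$$V\mapsto Q(\cdot,\pi_0)+M_\tau\big(Q-Q(\cdot,\pi_0)\big),\qquad Q=r+\gamma PV.$$
By (M2), its gradient in $Q(s,\cdot)$ is a probability vector, so it is a $\gamma$-contraction. Let $\bar V_\tau$ be its fixed point and $\bar B_\tau$ the corresponding $Q-Q(\cdot,\pi_0)$. Properties (M1) and (M3) give
$$\|\bar V_\tau-V^\star\|\le\tfrac52H\tau,\qquad\|\bar B_\tau-\bar B_{\tau'}\|\le5H|\tau-\tau'|.$$

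The function $g=M_\tau\bar B_\tau$ has $B_g=\bar B_\tau$ and is admissible by (M1). By Lemma 1, we can choose $f_t\in\mathcal F$ within $\eta$ of $\bar B_{\tau_t}$. Consecutive choices differ by at most $5H\alpha\tau_t+2\eta\le\tau_t/(20H)$.

The function $F=r+M_{\tau_t}f_t-f_t$ is within $2\eta$ of $\bar V_{\tau_t}-\gamma P\bar V_{\tau_t}$. Hence $\|F-F^\star\|\le7H\tau_t$ and $|\mathcal L_hF|\le6\eta/\sqrt\lambda\le2c_0\tau_t$. By (6), $|\hat{\mathcal L}_hF|\le\tau_t/40$, so $f_t$ passes.

**Step 3: every path is accurate.** Take any path allowed by the algorithm, and put $g_t=M_{\tau_t}f_t$ and $F_t=r+g_t-f_t$. We prove by induction that
$$\|f_t-B_{g_t}\|\le\tau_t/8.\tag{7}$$

We first show that $g_t$ is admissible and $\|F_t-F^\star\|\le7H\tau_t$. At $t=0$ this holds because $g_0=0$ and $\|F_0-F^\star\|\le3H$. For $t\ge1$, put $\tau=\tau_{t-1}$. By (M2) and (M3),
$$\|g_t-g_{t-1}\|\le\frac\tau{20H}+\frac52\alpha\tau\le\frac{\tau}{16H}.$$
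Using (5) and the induction hypothesis,
$$\|f_t-B_{g_t}\|\le\frac\tau{20}+\frac\tau8+\frac\tau8\le\frac{\tau_t}3.$$
Thus $0\le g_t\le(\max_af_t-\tau_t)_+\le\max_aB_{g_t}$, and Lemma 2 bounds $F_t-F^\star$.

Lemma 1 now gives $f'\in\mathcal F$ within $\eta$ of $B_{g_t}$. If $f'=f_t$, then (7) holds. Otherwise take $h=(f'-f_t)/\|f'-f_t\|$. By (4) and Lemma 3(a),
$$\mathcal L_hF_t=\mathcal L_h(B_{g_t}-f_t)\ge\|f'-f_t\|-3\eta/\sqrt\lambda.$$
Since $f_t$ passes, $|\hat{\mathcal L}_hF_t|\le\tau_t/10$. Combining this with (6) and (3),
$$\|f_t-B_{g_t}\|\le\tau_t/10+8c_0\tau_t+4\eta/\sqrt\lambda\le\tau_t/8.$$
This proves (7). Lemma 2 at $t=R$ completes the proof. ∎

### 6.3 Proof of Theorem 2

Let $\Sigma$ be the covariance of the vectors $\mu^k(\psi)$. Then $1/\lambda=\max_{s,a}\psi^\top\Sigma^{-1}\psi$. The iterates $f_t$ do not change under an invertible linear transformation of the features. We may therefore assume that $\Sigma=\lambda I$ and $\|\psi\|_2\le1$.

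**Step 1: error decomposition.** Define $\Pi F=\psi^\top\mathcal LF$ and $\mathcal NF=\psi^\top(\hat{\mathcal L}-\mathcal L)F$. Lemma 3(a) and (4) give
$$\Pi(r+g)=\Pi B_g,\qquad\Pi v=\Pi\mathcal Gv,\qquad\|\Pi F-F\|\le\frac4{\sqrt\lambda}\operatorname{dist}(F,\mathcal F).\tag{8}$$
Set $g_0=0$ and $g_{t+1}=M_{\tau_t}f_t+p_t(f_{t+1}-f_t)$, and let $F_t=r+g_t-f_t$. The equation defining $\theta_t$ is $\sum_kz_k\hat\mu^k(F_t)=0$, or equivalently
$$f_t=\Pi B_{g_t}+\mathcal NF_t.\tag{9}$$

Let $\mathcal C$ consist of $F^\star$ and all functions
$$F[\tau,f,f']=r+M_\tau f+\nabla m_\tau(f)^\top(f'-f)-f',$$
where $\tau\in[\tau_{\min},2H]$ and $f,f'\in\mathcal F$ have norm at most $16H^2$. The inner product is taken over actions at each state. Put $\zeta=4\alpha\tau_{\min}\le1$. Appendix A.3 shows that, with probability at least $1-\delta$, Lemma 3(a) applies and
$$\|\mathcal NF^\star\|\le c_0\tau_{\min},\qquad\|\mathcal N(F-F')\|\le\frac{c_0}H\big(\|F-F'\|+\zeta\big)\quad\text{for all }F,F'\in\mathcal C.\tag{10}$$

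We work on this event. Suppose that $\|f\|\le15H^2$ and $p=\nabla m_\tau(f)$. Apply (10) to $F[\tau,f,f+\Delta]-F[\tau,f,f]$ with $\|\Delta\|=1$, and rescale. This gives
$$\|\mathcal N(p\Delta-\Delta)\|\le\frac{3c_0}H\|\Delta\|\quad\text{for all }\Delta\in\mathcal F.\tag{11}$$

We prove three statements by induction:

- **(I1)** $\|g_t-M_{\tau_t}f_t\|\le4\alpha\tau_t$;
- **(I2)** $g_t$ vanishes outside $\mathcal D_t=\{s:\max_af_t(s,a)>\tau_t/2\}$;
- **(I3)** $\|f_t-B_{g_t}\|\le\tau_t/8$.

At $t=0$, inequality (11) with $f=0$ shows that (9) has a unique solution. Since $g_0=0$ is admissible, $\|\Pi B_0-B_0\|\le c_0$. Since $r\in\mathcal C$ and $\|r-F^\star\|\le H$, we have $\|\mathcal Nr\|\le3c_0$. Therefore
$$\|f_0-B_0\|\le4c_0+3c_0\|f_0\|/H.$$
Together with $\|B_0\|\le H$, this gives $\|f_0-B_0\|\le1/4$. Then $M_{\tau_0}f_0=0$, and (I1)–(I3) hold.

Now assume them at $t$, and abbreviate $\tau=\tau_t$, $p=p_t$ and $\beta=4\alpha\tau$. Lemma 2 gives $\|F_t-F^\star\|\le7H\tau$ and $\|f_t\|\le15H^2$.

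**Step 2: completeness holds on $\mathcal D_t$.** On $\mathcal D_t$, (M1) and the induction hypothesis give
$$-\beta\le g_t\le\max_af_t-\tau/2+\beta\le\max_aB_{g_t}-\tau/4.$$
Put $\varrho=\tau/(36H)\ge\beta$. Let $w$ vanish outside $\mathcal D_t$ and take values in $[\varrho,3\varrho]$ on it. Then $g_t+w$ is admissible, by (5) and because $3\varrho(1+2H)\le\tau/4$.

Write $\mathbf 1$ for the indicator of $\mathcal D_t$. Since $B_{g_t}=2B_{g_t+\varrho\mathbf 1}-B_{g_t+2\varrho\mathbf 1}$, Lemma 1 gives $\operatorname{dist}(B_{g_t},\mathcal F)\le3\eta$. For nonzero $v$ supported on $\mathcal D_t$, the two choices $w=2\varrho\mathbf 1\pm\varrho v/\|v\|$ give $\operatorname{dist}(\mathcal Gv,\mathcal F)\le\eta\|v\|/\varrho$. By (3) and (8),
$$\|\Pi B_{g_t}-B_{g_t}\|\le c_0\tau,\qquad\|\Pi v-\mathcal Gv\|\le\frac{c_0}H\|v\|.\tag{12}$$

**Step 3: bounding the update.** Let $e=M_\tau f_t-g_t$, so that $\|e\|\le\beta$. Since $e=F[\tau,f_t,f_t]-F_t$, inequality (10) gives $\|\mathcal Ne\|\le2c_0\beta/H$.

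Write $\Delta=f_{t+1}-f_t$ and $v=g_{t+1}-g_t=e+p\Delta$. The function $v$ is supported on $\mathcal D_t$. Subtracting (9) at $t$ from (9) at $t+1$, the server's linear system becomes
$$\Delta=\Pi v+\mathcal Ne+\mathcal N(p\Delta-\Delta).$$
For any solution, (11) and (12) show that $\xi=\Delta-\mathcal Gv$ satisfies
$$\|\xi\|\le\frac{c_0}H\big(3\beta+4\|\Delta\|\big).$$

Let $U=(I-\gamma P_{\pi_0})^{-1}v$. Define the policy $\pi=p+(1-\sum_ap_a)\pi_0$ at each state. Substituting $v=e+p\xi+p\mathcal Gv$ into $U=v+\gamma P_{\pi_0}U$ gives
$$U=e+p\xi+\gamma P_\pi U.$$
This is a Bellman equation, so $\|U\|\le H(\beta+\|\xi\|)$. It follows that
$$\|\Delta\|\le2\|U\|+\|\xi\|\le2H\beta+3c_0\big(3\beta+4\|\Delta\|\big).$$
The same calculation with $e=0$ and $\beta=0$ shows that the homogeneous system has only the zero solution. The system is therefore nonsingular, and
$$\|\Delta\|\le3H\beta=12H\alpha\tau\le0.06\,\tau/H.\tag{13}$$

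**Step 4: closing the induction.** By (M2), (M3) and (13),
$$\|g_{t+1}-M_{\tau_{t+1}}f_{t+1}\|\le\frac\ell\tau\|\Delta\|^2+\frac52\alpha\tau\le3.22\,\alpha\tau\le4\alpha\tau_{t+1},$$
which is (I1).

If $g_{t+1}(s)\ne0$, then $\max_af_t(s,a)>\tau$. By (13), $\max_af_{t+1}(s,a)>\tau/2$, which gives (I2).

Finally, $F_{t+1}\in\mathcal C$ and $\|F_{t+1}-F^\star\|\le7H\tau+\beta+2\|\Delta\|\le8H\tau$. Hence $\|\mathcal NF_{t+1}\|\le10c_0\tau$ by (10). Since $B_{g_{t+1}}=B_{g_t}+\mathcal Gv$, (8) and (12) give $\|\Pi B_{g_{t+1}}-B_{g_{t+1}}\|\le2c_0\tau$. By (9),
$$\|f_{t+1}-B_{g_{t+1}}\|\le12c_0\tau\le\tau_{t+1}/8,$$
which is (I3). Lemma 2 at $t=R$ completes the proof. ∎

## 7 Discussions

Under gap realizability and unknown behavior policies, the worst-case sample complexity is governed by the variation between agents. Coverage and temporal order cannot substitute for it. Several questions remain.

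- *Partial heterogeneity.* Like $\mu_{\sf avg}$, our parameter is uniform over the class. A condition involving only the directions used by an optimal policy would be weaker.
- *Continuing tasks.* Identity (1) uses restarts from a common distribution. Without restarts, the natural objective is the average reward.
- *Very large populations.* The speedup stops at the burn-in of about $1/\lambda_{\sf het}$ blocks per agent. We have not determined the optimal rate below it.

## Appendix A: Proofs of the auxiliary results

We use Bernstein's inequality in the following form (Pinelis, 1994). Let $X_i$ be independent vectors in a Euclidean space, with $\mathbb E\|X_i\|_2^j\le j!\,b_i^j$ for all $j\ge1$. With probability at least $1-2e^{-u}$,
$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_2\le C\Big(\sqrt{u\textstyle\sum_ib_i^2}+u\max_ib_i\Big).\tag{14}$$

### A.1 Proof of (M1)–(M3)

The logarithmic term in $m_\tau$, including its factor $1/\ell$, lies in $[\max_au_a/\tau-1,\max_au_a/\tau]$. Also $(x-1/2)_+\le\chi(x)\le x_+$. This proves (M1).

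The gradient is $\chi'\in[0,1]$ times a softmax vector. The second derivative along $v,w$ is at most $(1+\ell)\|v\|\|w\|/\tau$ in absolute value. This proves (M2).

Finally, $m_\tau(u)=\tau m_1(u/\tau)$ has $\tau$-derivative $m_1(y)-\nabla m_1(y)^\top y$ at $y=u/\tau$. This is at most $m_1(0)=0$ by convexity, and at least $-5/2$ by (M1) and (M2). This proves (M3).

### A.2 Proof of Lemma 3

**Moments.** Let $Y_t\ge0$ be adapted, and suppose that the conditional expectation of $\sum_{i\ge t}Y_i$ at each time $t$ is at most $b$. Then
$$\mathbb E\Big(\sum_tY_t\Big)^j\le j!\,\mathbb E\sum_{t_1\le\dots\le t_j}Y_{t_1}\cdots Y_{t_j}\le j!\,b^j,$$
by summing out the last index repeatedly. Applied to the total mass of a block, this gives $\mathbb E\nu(1)^j\le j!$. Hence $\mathbb E|\nu(F)|^j\le j!\|F\|^j$.

Next, $F^\star=r+V^\star-Q^\star$ lies in $[0,H]$. For an episode, the conditional remaining sum in $\nu(F^\star)$ telescopes to at most $(1-\gamma)V^\star(s_t)\le1$. For snapshots it is at most $H/\lceil H\rceil+\mu^k(F^\star)\le2$, by (1). In both cases $\mathbb E\nu(F^\star)^j\le j!\,2^j$.

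**Part (a).** By (14), with the stated probability all the errors $\xi_k=\tilde\mu^k(\psi)-x_k$ have Euclidean norm at most $\sqrt\lambda/2$. With $\bar x$ the average of the $x_k$,
$$A:=\frac1K\sum_kz_kx_k^\top=\lambda'I+\frac1K\sum_k\xi_k(x_k-\bar x)^\top.$$
By Cauchy–Schwarz, the last term has operator norm at most $\lambda'/2$. So $A^{-1}$ has operator norm at most $2/\lambda'$. For $\|v\|_2\le1$, the weights $w_k=v^\top A^{-1}z_k$ then satisfy
$$\sum_kw_k=0,\qquad\frac1K\sum_kw_k^2\le\frac9\lambda,\qquad\max_k|w_k|\le\frac6\lambda.\tag{15}$$
Since $v^\top\mathcal LF=\frac1K\sum_kw_k\mu^k(F)$, part (a) follows from the definition of $\mathcal L$, (1) and (15).

**Part (b).** The quantity $v^\top(\hat{\mathcal L}-\mathcal L)F$ is a centered sum over $KN/2$ independent blocks, with terms $2w_k\nu(F)/(KN)$. Apply (14), using (15) and the moment bounds. ∎

### A.3 Proof of (10)

Apply Lemma 3(a) with $u=CL$. For the first inequality, apply Lemma 3(b) to $F^\star$ with $u=Cd_0L$. Let $v$ range over all the vectors $\psi(s,a)$ or over a $1/2$-net of the unit sphere, whichever set is smaller.

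For the second inequality, the parameters $(\tau,f,f')$ range over an interval and two balls in a $d$-dimensional normed space. By (M2) and (M3), $F[\tau,f,f']$ is Lipschitz in them, with a constant polynomial in $H$, $\ell$ and $1/\varepsilon$. Thus $\mathcal C$ has a net of radius $\zeta'=c\lambda\zeta/H$ and log-cardinality $O(dL)$.

Apply Lemma 3(b) with $u=CdL$ to all differences $G$ of net points and all $v$ in the sphere net. The assumed bound on $N$ gives $\|\mathcal NG\|\le c_0\|G\|/H$ for all such $G$.

By (14), the average block mass is at most $2$, except with probability $\delta/4$. Then (15) gives $\|\mathcal NG\|\le18\|G\|/\lambda$ for every function $G$. Passing from the net to $\mathcal C$ therefore adds at most $2c_0\zeta'/H+36\zeta'/\lambda\le c_0\zeta/H$. A union bound completes the proof. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 3

The construction hides a random baseline reward in a large state space, in the spirit of Robins and Ritov (1997).

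**Step 1: the instances.** Every state is absorbing and $\rho$ is uniform. The actions are the vectors $\pm e_j$ and the vectors in $\{\pm d^{-1/2}\}^d$. Let $\pi_0$ be uniform and $\psi(s,a)=a$. Put
$$y=\sqrt{2d\lambda}\le\frac18,\qquad\kappa=\frac{60\varepsilon}{H\sqrt d}\le\frac1{4\sqrt d}.$$
Draw $\omega$ uniformly from $\{\pm1\}^d$, and set
$$r(s,a)=\big(1+u(s)+\kappa\,\omega^\top a\big)/3,$$
where $u(s)\in[-\kappa,1+\kappa]$ is specified below. Rewards lie in $[0,1]$, and $B^\pi=\kappa\omega^\top\psi/3$ for every $\pi$.

Split the agents equally among the types $(j,\sigma)\in[d]\times\{\pm1\}$. Let $q$ be the symmetric triangular density on $[1/4,3/4]$, which has height $4$ and Lipschitz constant $16$. For each type, consider the density
$$p_{j,\sigma}(b,x)=\tfrac12\big[1+\sigma by\,q(x-b\kappa\omega_j)\big],\qquad(b,x)\in\{\pm1\}\times[0,1].$$
It is at least $1/4$ and has $\mathbb Eb=\sigma y$. The variable $u=x-b\kappa\omega_j$ has density
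$$\tfrac12\big[\mathbf 1_{[0,1]}(u+\kappa)+\mathbf 1_{[0,1]}(u-\kappa)\big],$$
which is the same for all types.

Independently at each state, draw $u(s)$ from this density. Then, for each type, draw $b$ from its conditional law given $u(s)$. Agents of that type always play $be_j$ at $s$, and so receive $(1+x)/3$.

These instances have $\mu_{\sf avg}=1/d$. As $|\mathcal S|\to\infty$, $\mu^k(\psi)\to\sigma ye_j$ and $\lambda_{\sf het}\to2\lambda$ in probability.

**Step 2: reduction to estimating $\omega$.** Let $v$ be the mean action of the output policy at a fixed state, so that $\|v\|_2\le1$. Let $D$ count the coordinates in which the signs of $v$ and $\omega$ differ, breaking ties arbitrarily. The suboptimality at that state is
$$\frac{H\kappa}3\big(\sqrt d-\omega^\top v\big)\ge\frac{H\kappa\sqrt d}6\Big\|\frac\omega{\sqrt d}-v\Big\|_2^2\ge\frac{10\varepsilon D}d.$$
An $\varepsilon$-optimal policy therefore has $D\le d/10$.

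With $n$ episodes in total, all initial states are distinct except with probability $n^2/(2|\mathcal S|)$. Up to this error in total variation, the data consist of independent draws of $(b,x)$, together with state labels and episode lengths that are independent of $\omega$. In this idealized experiment, a successful learner has
$$\mathbb ED\le\Big(0.35+\frac{n^2}{2|\mathcal S|}+o(1)\Big)d.\tag{16}$$

**Step 3: part (a).** Flipping $\omega_j$ affects only $KN/d$ episodes and changes their densities by at most $16y\kappa$. The $\chi^2$ divergence per episode is at most $2048y^2\kappa^2$. The total Kullback–Leibler divergence is thus at most $4096KN\lambda\kappa^2$.

If $N<c\,dH^2/(K\lambda\varepsilon^2)$, this is at most $1/50$. By Pinsker's inequality, the total variation distance is then at most $1/10$. Each sign is wrong with probability at least $0.45$, which contradicts (16) for large $|\mathcal S|$.

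**Step 4: part (b).** The average of $p_{j,+}$ and $p_{j,-}$ is constant. In case (ii) the idealized data are therefore independent of $\omega$, so $\mathbb ED=d/2$. This contradicts (16) when $n\le\sqrt{|\mathcal S|}/10$.

For case (i), assign an independent uniform type to each state, and let every agent use that type's action there. The idealized data are the same as in case (ii), and $\mu_{\sf avg}\to1/d$. The same contradiction follows. ∎

### B.2 Proof of Theorem 4

Since $\lambda_{\sf het}=0$, there are a nonzero $f\in\mathcal F$ and a constant $m$ with $\mu^k(f)=m$ for all $k$. Fix two states, called $1$ and $2$. For small $\kappa>0$, define
$$P^\pm(\cdot|s,a)=P(\cdot|s,a)\pm\kappa\,(f(s,a)-m)(\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}).$$
Each $\mu^k$ satisfies the flow equations of $\pi^k$ under both kernels. These equations have a unique solution, so $\mu^k$ is unchanged.

Take $U=\mathbf 1_{\{1\}}$ and $r=(1+U-\gamma PU)/2\in[0,1]$. Let $W^\pi_\pm$ be the value of $\pi$ for the reward $f$ under $P^\pm$. The value of $\pi$ for the reward $r$ under $P^\pm$ is then
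$$\tfrac12\big(H+U\pm\gamma\kappa(W^\pi_\pm-mH)\big).$$

Choose $s$ with $f(s,\cdot)$ nonconstant. Since $\max_af\ge0\ge\min_af$ at every state, a policy optimal under both kernels would satisfy
$$W^\pi_+(s)-W^\pi_-(s)\ge\max_af(s,a)-\min_af(s,a)>0.$$
The left side is $O(\kappa)$ uniformly in $\pi$, so this is impossible for small $\kappa$. Compactness of the set of policies gives the claim for some $\varepsilon>0$. ∎

## Appendix C: Proof of Proposition 1

**Part (a).** Let $x(w)$ be the mean feature vector of the policy proportional to $\pi_{\sf b}\exp(\psi^\top w)$. It is real analytic in $w$. Fix $v\ne0$, put $f=\psi^\top v$, and let $\mathcal D$ be the set of states where $f(s,\cdot)\ne0$. By the coverage assumption, $\pi_{\sf b}$ reaches $\mathcal D$ with positive probability.

As $t\to\pm\infty$, the policies with parameter $tv$ converge to policies that maximize and minimize $f$ at each state. Both limits agree with $\pi_{\sf b}$ outside $\mathcal D$, so they first enter $\mathcal D$ with the same law. We have $\max_af\ge0\ge\min_af$ everywhere, and $\max_af>\min_af$ on $\mathcal D$. Hence the two limits of $v^\top x(tv)$ differ.

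The image of $x$ therefore lies in no hyperplane. The function $\det[x(w_2)-x(w_1),\dots,x(w_{d+1})-x(w_1)]$ is analytic and not identically zero, so it is nonzero almost everywhere.

**Part (b).** Write $\pi^k=\pi_0(1+\psi^\top w_k)$ with $w_k=\pm\sigma e_j$. Then $\mu^k(\psi)=\Lambda_kw_k$, where $\Lambda_k$ is the mean of $(\psi\psi^\top)(s,\pi_0)$ over agent $k$'s states. Let $\Lambda=\mu^{\pi_0}(\psi\psi^\top)$.

The policies $\pi^k$ and $\pi_0$ differ by at most $\sigma/2$ in total variation at each state. Their state occupancies thus differ by at most $H\sigma/2$, and $\Lambda_k-\Lambda$ has operator norm at most $H\sigma/2$. For a unit vector $v$, the standard deviation of $v^\top\mu^k(\psi)$ across agents is therefore at least
$$\frac{\sigma\|\Lambda v\|_2}{\sqrt d}-\frac{H\sigma^2}2\ge\frac{\sigma\mu}{2\sqrt d}.$$
Since $\|\psi^\top v\|\le1$, the claim follows. ∎
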